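# Variation norms characterize the complexity of Gaussian-radial-basis networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions that can be approximated in $\mathcal L^2(\mathbb R^d)$, $d\ge3$, by few Gaussian radial units are characterized, with no restriction on centers, widths, or output weights. The characterization is by a variation norm with respect to modulated Gaussians. Variation $B$ guarantees accuracy $\varepsilon$ with $O((B/\varepsilon)^4)$ units. Conversely, every normalized network with $n$ units lies within $\varepsilon$ of a function of variation at most $(2n/\varepsilon)^{C\log\min\{d,\,2n/\varepsilon\}}$, where $C$ is an absolute constant. Thus network size and variation determine each other quasi-polynomially, uniformly in the dimension. The proof rests on an inverse theorem for functions of low rank across random orthogonal splittings of the variables. Necessary and sufficient conditions for tractability follow.

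*Keywords:* Gaussian-radial-basis-function networks; Model complexity; Variation norms; Converse theorems; Bargmann transform; Tractability of approximation

## 1. Introduction

A Gaussian-radial-basis-function (RBF) network with $n$ hidden units computes a linear combination of $n$ functions $e^{-b|x-a|^2}$ on $\mathbb R^d$. For large $d$, the standard way to bound the number of units that a target requires is the theorem of Maurey [21], Jones [13] and Barron [1], expressed through variation norms [16]. Kainen, Kůrková and Sanguineti [14] applied it to networks with varying widths, and obtained tractability results for Bessel-potential classes in $\mathcal L^2(\mathbb R^d)$. This method yields sufficient conditions only. It leaves open whether networks can do much more than a variation norm predicts. The difficulty is cancellation: nearly equal units with huge weights can combine into a function unlike any of them.

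Known converse theorems exclude such cancellation by hypothesis. Mhaskar [19] assumes a fixed width and separated centers, in a fixed dimension. For perceptron networks, E, Ma and Wu [8] assume bounded weights; Venturi et al. [24] give separate conditions for and against efficient approximation on the sphere. For Gaussians with free centers and widths, Kyriazis and Petrushev [17] and Hangelbroek and Ron [10] proved direct estimates in Besov spaces. Nielsen [20] recently showed that the matching Bernstein inequality fails for every $d\ge2$.

Here we prove a converse for unrestricted networks. Variation with respect to the Gaussians themselves cannot serve, since it may be exponentially larger than the number of units (Proposition 7.2). We use instead a set $M$ of Gaussians multiplied by oscillating factors and divided by their amount of oscillation. Let $e_n(f)$ be the error of best approximation of $f$ by networks with $n$ units, and $r_B(f)$ the distance from $f$ to the ball of radius $B$ in $M$-variation. For $d\ge3$, $\|f\|\le1$ and $0<\varepsilon\le1$, Theorems 3.2 and 6.3 state that

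$$e_n(f)\le r_B(f)+CBn^{-1/4}\qquad\text{for all } n,B,$$

$$r_B(f)\le e_n(f)+\varepsilon\qquad\text{for } B=(2n/\varepsilon)^{C\log\min\{d,\,2n/\varepsilon\}}.$$

So a convex quantity determines the complexity of every individual function, polynomially in each fixed dimension and quasi-polynomially with no dependence on the dimension. For localized smooth functions, we also show that the complexity is determined quasi-polynomially by singular values across a random splitting of the variables (Theorem 6.4).

The starting point is that a radial Gaussian is a product function in every orthonormal frame. We average a swap operator over frames, an idea related to the product test of Harrow and Montanaro [11]. This leads to a quadratic form of the kind used by Hundertmark and Zharnitsky [12] for Strichartz inequalities. The closest earlier inverse results concern a fixed dimension: refined Strichartz estimates [2], and Christ's stability theorem for nearly radial product functions [5]. To control the dependence on $d$, we prove a three-circles theorem for Fock norms, which strengthens an inequality of Carlen [4]. Its proof uses the Boué–Dupuis formula [3]; Cordero-Erausquin and Maurey [6] earlier combined such formulas with plurisubharmonicity.

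Section 2 fixes notation, and Section 3 proves the direct estimate. Section 4 contains the estimates of Bargmann transforms, from which Section 5 derives the inverse theorems. Section 6 proves the converse estimates. Section 7 treats tractability and sharpness.

## 2. Gaussian RBF networks and modulated Gaussians

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2(\mathbb R^d)$. Functions to be approximated are real, while auxiliary functions may be complex. For $z,w\in\mathbb C^d$, put $z\cdot w=\sum z_jw_j$ and $|z|^2=z\cdot\bar z$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $G=\{e^{-b|x-a|^2}\mid b>0,\ a\in\mathbb R^d\}$, and let $G^o$ be the set of normalized elements of $G$. Networks with $n$ units compute the set $\operatorname{span}_nG$ of real linear combinations of $n$ elements of $G$. Put

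$$e_n(f)=\inf\{\|f-u\|\mid u\in\operatorname{span}_nG\}.$$

For a subset $A$ of the unit ball, the *$A$-variation* $\|\cdot\|_A$ is the Minkowski functional of the closed convex hull of $A\cup-A$. By the Maurey–Jones–Barron theorem, if $\|f\|_A\le1$, then for every $k$ some average of $k$ elements of $A\cup-A$ lies within $2k^{-1/2}$ of $f$.

Let $\mathbb H=\{\tau=b+i\beta\mid b>0,\ \beta\in\mathbb R\}$, with the hyperbolic measure $d\mu=b^{-2}\,db\,d\beta$. A *modulated Gaussian* is a unimodular multiple $g$ of one of the unit vectors

$$g_{\tau,a,\xi}(x)=(b/\pi)^{d/4}\exp\big(-\tau|x-a|^2/2+i\xi\cdot(x-a)\big),\qquad \tau\in\mathbb H,\ a,\xi\in\mathbb R^d.$$

Its *oscillation* is

$$\omega(g)=1+|\xi|/\sqrt b+\sqrt d\,|\beta|/b.$$

It is unchanged by translations, dilations and rotations. Define

$$M=\{\operatorname{Re}g/\omega(g)\mid g\text{ a modulated Gaussian}\},\qquad r_B(f)=\inf\{\|f-u\|\mid\|u\|_M\le B\}.$$

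Since $G^o\subset M$, the bounds on $G^o$-variation in [14] also bound $M$-variation.

A second parametrization of the modulated Gaussians is

$$\varphi_{\tau,z}(x)=(b/\pi)^{d/4}\exp\big(-\tau|x|^2/2+\sqrt{2b}\,\bar z\cdot x-\bar z\cdot\bar z/2-|z|^2/2\big),\qquad z\in\mathbb C^d.$$

If $\sqrt2\,\bar z=p+iq$ with $p,q\in\mathbb R^d$, then $a=p/\sqrt b$ and $\xi/\sqrt b=q-(\beta/b)p$. The correspondence between $z$ and $(a,\xi)$ is real-linear, and

$$\omega(\varphi_{\tau,z+w})\le(1+2|w|)\,\omega(\varphi_{\tau,z}).\tag{1}$$

For an entire function $F$ on $\mathbb C^d$, the *Fock norms* are

$$\|F\|_p^p=\Big(\frac p{2\pi}\Big)^d\int_{\mathbb C^d}|F(z)|^pe^{-p|z|^2/2}\,dz,\qquad\|F\|_\infty=\sup_z|F(z)|e^{-|z|^2/2}.$$

The *Bargmann transform* $\mathcal B_\tau f(z)=e^{|z|^2/2}\langle f,\varphi_{\tau,z}\rangle$ maps $\mathcal L^2$ unitarily onto the entire functions with $\|F\|_2<\infty$. It maps $\varphi_{\tau,w}$ to $e^{\bar w\cdot z-|w|^2/2}$. If $Y$ is a homogeneous harmonic polynomial, it maps $Y\varphi_{\tau,0}$ to a multiple of $Y$. See [9, Chapter 1] for $\tau=1$; the general case follows by a dilation and multiplication by $e^{-i\beta|x|^2/2}$. Gaussian integration gives

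$$\mathcal B_{\tau'}\varphi_{\tau,0}(z)=\lambda\,\kappa(\tau,\tau')^{d/2}e^{t\,z\cdot z/2},\tag{2}$$

where $|\lambda|=1$ and

$$t=\frac{\tau'-\tau}{\tau+\bar\tau'},\qquad\kappa(\tau,\tau')=\frac{2\sqrt{bb'}}{|\tau+\bar\tau'|}=\sqrt{1-|t|^2}.$$

Passing to the disc model of $\mathbb H$, one finds

$$\int_{\mathbb H}\kappa(\tau,\tau')^{2\alpha}\,d\mu(\tau')=\frac{4\pi}{\alpha-1}\qquad(\alpha>1).\tag{3}$$

Finally, for a subspace $E\subset\mathbb R^d$, let $s_n(f,E)$ be the distance from $f$ to the sums of $n$ products of a function on $E$ and a function on $E^\perp$. The *splitting error* is

$$s_n(f)=\mathbb E\,s_n(f,E),$$

where $E$ is a uniformly random subspace of dimension $\lfloor d/2\rfloor$. Each element of $G$ is a product for every $E$, so

$$s_n(f)\le e_n(f).\tag{4}$$

## 3. Approximation of modulated Gaussians by Gaussian RBFs

The direct estimate is obtained by approximating the oscillating factor by a polynomial in a real exponential of its phase.

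**Proposition 3.1.** *For all positive integers $d,k$ and all $u\in M$, $e_k(u)\le Ck^{-1/2}$.*

**Proof.** Let $u=\operatorname{Re}g/\omega$, where $g=|g|e^{i\Phi}$ and $\omega=\omega(g)$. Under the probability measure $|g|^2dx$, the vector $X=\sqrt{2b}\,(x-a)$ is standard normal. For a suitable sign,

$$W:=\pm(\Phi-\mathbb E\Phi)/\omega=v\cdot X+\gamma(|X|^2-d),\qquad|v|=\frac{|\xi|}{\sqrt{2b}\,\omega},\quad\gamma=\frac{|\beta|}{4b\omega}.$$

As $|v|^2/2+\gamma^2d\le1/4$ and $\gamma\ge0$, Gaussian integration gives

$$\mathbb EW^2\le1/2,\qquad\mathbb Ee^{-sW}\le e^{s^2/4}\quad(s\ge0).$$

Also $u=|g|\psi(W)$, where $\psi$ is $1$-Lipschitz and $|\psi|\le1$.

Put $K=2\sqrt k$ and $U=e^{-W/K}$. Since $\gamma\ge0$, each $|g|U^j$ with $j\ge0$ is a multiple of an element of $G$. Extend $y\mapsto\psi(-K\log y)$ from $[1/e,e]$ to $[0,e]$ by a constant; the extension is $eK$-Lipschitz. By Jackson's theorem [7], a polynomial $p$ of degree less than $k$ approximates it uniformly within $Ck^{-1/2}$. Hence $|p|\le C$ on $[0,e]$, and comparison with Chebyshev polynomials gives $|p(y)|\le C(2y)^k$ for $y\ge e$.

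Now $|g|p(U)\in\operatorname{span}_kG$, and its squared distance from $u$ is $\mathbb E|\psi(W)-p(U)|^2$. The event $|W|\le K$ contributes at most $C/k$. So does the event $W>K$, whose probability is at most $K^{-2}$. The event $W<-K$ contributes at most

$$C4^k\,\mathbb E\big[e^{-2kW/K}e^{-K(W+K)}\big]\le C4^ke^{-4k+9k/4}\le Ce^{-k/3}.\qquad\square$$

**Theorem 3.2.** *For all positive integers $d,n$, all $B>0$ and all $f\in\mathcal L^2(\mathbb R^d)$,*

$$e_n(f)\le r_B(f)+CBn^{-1/4}.$$

**Proof.** Let $k=\lfloor\sqrt n\rfloor$ and $\|u\|_M\le B$. Approximate $u/B$ by an average of $k$ elements of $M$, and apply Proposition 3.1 to each of them. □

## 4. Estimates of Bargmann transforms

This section provides two tools. The first locates a point where a Bargmann transform is large, and the second locates a suitable width. Hölder's inequality would do the first job with a loss exponential in $d$. We replace it by convexity in $\log p$.

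**Theorem 4.1.** *Let $F$ be entire on $\mathbb C^d$, let $0<p_0<p_1<\infty$, and suppose that $\|F\|_{p_0}$ and $\|F\|_\infty$ are finite. Then $\|F\|_{p_1}\le\|F\|_{p_0}$, and for $0<\theta<1$ and $p=p_0^{1-\theta}p_1^\theta$,*

$$\|F\|_p\le\|F\|_{p_0}^{1-\theta}\|F\|_{p_1}^\theta.$$

**Proof.** Let $(Z_s)$ be Brownian motion in $\mathbb C^d$, normalized so that $Z_1$ has density $\pi^{-d}e^{-|z|^2}$. The Boué–Dupuis formula [3] states that, for bounded Borel $\phi$,

$$\log\mathbb Ee^{\phi(Z_1)}=\sup_v\mathbb E\Big[\phi\Big(Z_1+\int_0^1v_s\,ds\Big)-\int_0^1|v_s|^2ds\Big].$$

The supremum is over progressively measurable $\mathbb C^d$-valued $v$ with $\mathbb E\int_0^1|v_s|^2ds<\infty$. By monotone convergence, the formula holds whenever $\phi$ is bounded below.

For $\epsilon>0$, the function $u=\log(|F|^2+\epsilon)$ is smooth, plurisubharmonic, bounded below, and of at most quadratic growth. For $\zeta\in\mathbb C\setminus\{0\}$, put

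$$\Lambda(\zeta)=|\zeta|^2\log\mathbb E\exp\big(u(\zeta Z_1)/|\zeta|^2\big).$$

This depends only on $|\zeta|$. Applying the formula and renaming $\zeta v$ as $v$ gives

$$\Lambda(\zeta)=\sup_v\mathbb E\Big[u\Big(\zeta Z_1+\int_0^1v_s\,ds\Big)-\int_0^1|v_s|^2ds\Big].$$

For each fixed $v$, the expectation is a continuous subharmonic function of $\zeta\in\mathbb C$. Apply the maximum principle to it on discs and on annuli, and then take the supremum over $v$. It follows that $\Lambda$ is nondecreasing and convex in $\log|\zeta|$. For $|\zeta|^2=2/p$, we have $\Lambda(\zeta)\to2\log\|F\|_p$ as $\epsilon\downarrow0$. □

**Corollary 4.2.** *Let $F$ be entire on $\mathbb C^d$ with $\|F\|_1\le1$ and $\|F\|_\infty\le1$, and let $m=\lceil2\log_2(2d)\rceil$. Then $\|F\|_\infty\ge\frac13\|F\|_2^{2m}$.*

**Proof.** Let $p=2^m\ge4d^2$. By definition, $\|F\|_p^p\le p^d\|F\|_1\|F\|_\infty^{p-1}$. Moreover $p^{d/p}\le p^{1/(2\sqrt p)}\le e^{1/e}<\sqrt3$. Theorem 4.1 with endpoints $1$ and $p$ gives $\|F\|_2^m\le\|F\|_p\le\sqrt3\,\|F\|_\infty^{1/2}$. □

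We shall apply the corollary to products. For $f,h\in\mathcal L^2$ and $w\in\mathbb C^d$, put $z_\pm=(z\pm w)/\sqrt2$ and

$$P_{\tau,w}(z)=P_{\tau,w}[f,h](z)=e^{-|w|^2/2}\,\mathcal B_\tau f(z_+)\,\mathcal B_\tau h(z_-).$$

Then

$$P_{\tau,w}(z)e^{-|z|^2/2}=\langle f,\varphi_{\tau,z_+}\rangle\langle h,\varphi_{\tau,z_-}\rangle.\tag{5}$$

The Cauchy–Schwarz inequality and Theorem 4.1 give

$$\|P_{\tau,w}\|_p\le\|\mathcal B_\tau f\|_{2p}\|\mathcal B_\tau h\|_{2p}\le\|f\|\,\|h\|\qquad(1\le p\le\infty).\tag{6}$$

The next estimate follows from the $TT^*$ argument familiar from Strichartz inequalities.

**Proposition 4.3.** *For $d\ge3$ and $f\in\mathcal L^2(\mathbb R^d)$,*

$$\int_{\mathbb H}\|\mathcal B_\tau f\|_4^3\,d\mu(\tau)\le C\|f\|^3.$$

**Proof.** First let $d=3$. The map $T_\tau f(z)=\langle f,\varphi_{\tau,z}\rangle$ is an isometry into $\mathcal L^2(\mathbb C^3,\pi^{-3}dz)$. The operator $T_\tau T_{\tau'}^*$ has kernel $\langle\varphi_{\tau',z'},\varphi_{\tau,z}\rangle$. Its modulus is $\kappa^{3/2}e^{Q(z,z')}$, where $\kappa=\kappa(\tau,\tau')$ and $Q$ is a real quadratic form. The kernel is bounded, so $Q\le0$. By the Riesz–Thorin theorem, $T_\tau T_{\tau'}^*$ maps $\mathcal L^{4/3}$ to $\mathcal L^4$ with norm at most $\kappa^{3/4}$.

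Let $\Phi_\tau(z)$ be bounded and compactly supported in $(\tau,z)$, and let $\rho(\tau)$ be its $\mathcal L^{4/3}$-norm in $z$. Writing $\rho'=\rho(\tau')$ and using Hölder's inequality for $\mu\otimes\mu$,

$$\Big\|\int T_\tau^*\Phi_\tau\,d\mu\Big\|^2\le\iint\kappa^{3/4}\rho\rho'\le\Big(\iint\kappa^{9/8}(\rho\rho')^{3/4}\Big)^{2/3}\Big(\iint(\rho\rho')^{3/2}\Big)^{1/3}.$$

The kernel $\kappa^{9/8}$ defines a bounded operator on $\mathcal L^2(\mu)$ by Schur's test, because

$$\int\kappa(\tau,\tau')^{9/8}\sqrt{b'}\,d\mu(\tau')=C\sqrt b\int_0^\infty y^{-15/16}(1+y)^{-1/8}dy$$

and the last integral converges. So the preceding bound is at most $C\|\rho\|^2_{\mathcal L^{3/2}(\mu)}$, and duality proves the case $d=3$.

For $d>3$, write $f=\sum_jf_j\otimes u_j$, where $f_j\in\mathcal L^2(\mathbb R^3)$ and $(u_j)$ is an orthonormal basis of $\mathcal L^2(\mathbb R^{d-3})$. Use $\|\cdot\|_4\le\|\cdot\|_2$ in the last $d-3$ variables and Minkowski's inequality in the first three. This gives $\|\mathcal B_\tau f\|_4^2\le\sum_j\|\mathcal B_\tau f_j\|_4^2$. The triangle inequality in $\mathcal L^{3/2}(\mu)$ completes the proof. □

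## 5. Correlation of low-rank functions with modulated Gaussians

We now show that if $h$ correlates with a function $f$ of small splitting error, then both correlate with modulated Gaussians of comparable oscillation. Throughout this section, $d\ge3$, $\|f\|\le1$, $\|h\|\le1$ and $0<\varepsilon\le1$.

Call the pair $(f,h)$ *$\eta$-linked* if there are modulated Gaussians $g,g'$ with

$$|\langle f,g\rangle|\ge\eta,\qquad|\langle h,g'\rangle|\ge\eta,\qquad\omega(g')\le\omega(g)/\eta.$$

Let $D_l=\binom{l+d-2}{d-2}+\binom{l+d-3}{d-2}$ be the dimension of the space of homogeneous harmonic polynomials of degree $l$. Note that $D_l\ge l+1$, and that $D_l\ge d$ for $l\ge1$. Let $\Pi_l$ be the orthogonal projection onto the span of the products of such polynomials with radial functions. For $x,y\in\mathbb R^d$, put

$$\Psi_x(y)=f\Big(\frac{x+y}{\sqrt2}\Big)h\Big(\frac{x-y}{\sqrt2}\Big),\qquad m_l=\int_{\mathbb R^d}\|\Pi_l\Psi_x\|^2dx.$$

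Then $\sum_lm_l\le1$.

**Proposition 5.1.** *If $|\langle f,h\rangle|\ge s_n(f)+\varepsilon$, then $\sum_lD_l^{-1/2}m_l\ge\varepsilon^2/n$.*

**Proof.** Fix $E$, and let $A_f:\mathcal L^2(E^\perp)\to\mathcal L^2(E)$ be the operator with kernel $f(u+v)$. Then $\langle f,h\rangle=\operatorname{tr}(A_h^*A_f)$. Let $Q$ project onto the first $n$ right singular vectors of $A_f$, so that $\|A_f(I-Q)\|_{HS}=s_n(f,E)$. Splitting the trace by $I=(I-Q)+Q$ gives

$$|\langle f,h\rangle|\le s_n(f,E)+\sqrt n\,\|A_h^*A_f\|_{HS}.$$

Averaging over $E$, we get $\mathbb E\|A_h^*A_f\|_{HS}^2\ge\varepsilon^2/n$.

Let $R$ equal $-I$ on $E$ and $I$ on $E^\perp$. Exchanging the $E$-components of two points preserves their sum and applies $R$ to their difference. Hence

$$\|A_h^*A_f\|_{HS}^2=\int f(u+v)h(u'+v')\overline{f(u'+v)h(u+v')}\,du\,du'\,dv\,dv'=\int\langle\Psi_x,\Psi_x\circ R\rangle\,dx.$$

By Schur's lemma, the average of $\psi\mapsto\psi\circ R$ over $E$ acts on the range of $\Pi_l$ as the scalar $\chi_l/D_l$. Here $\chi_l$ is the trace of $R$ on the harmonic polynomials of degree $l$. With $j=\lceil d/2\rceil-1$,

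$$\sum_l\chi_lt^l=\frac{1-t^2}{\det(I-tR)}=\begin{cases}(1-t^2)^{-j},&d\text{ even},\\(1+t)(1-t^2)^{-j},&d\text{ odd}.\end{cases}$$

Therefore

$$\chi_l^2\le\binom{\lfloor l/2\rfloor+j-1}{j-1}^2\le\binom{l+2j-2}{2j-2}\le D_l.$$

Thus $\mathbb E\|A_h^*A_f\|_{HS}^2=\sum_l(\chi_l/D_l)m_l\le\sum_lD_l^{-1/2}m_l$. □

To pass from $m_l$ to Bargmann transforms, we integrate over all widths. Put $\nu=l+d/2$. Let $Y$ run over a basis of the homogeneous harmonic polynomials of degree $l$, orthogonal on the sphere. Normalize it so that the functions $Y_\tau=b^{\nu/2}Y(x)e^{-\tau|x|^2/2}$ have norm one. Then

$$\|\Pi_l\psi\|^2=\frac{\nu-1}{4\pi}\int_{\mathbb H}\sum_Y|\langle\psi,Y_\tau\rangle|^2\,d\mu(\tau).\tag{7}$$

To check this, it suffices to take $\psi=Y(x)\rho(|x|^2/2)$. With $K=2^\nu/\Gamma(\nu)$, polar coordinates give

$$\|\psi\|^2=K\int_0^\infty|\rho(s)|^2s^{\nu-1}ds,\qquad\langle\psi,Y_\tau\rangle=Kb^{\nu/2}\int_0^\infty\rho(s)s^{\nu-1}e^{-bs+i\beta s}ds.$$

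Apply Plancherel's identity in $\beta$, and then use $\int_0^\infty b^{\nu-2}e^{-2bs}db=\Gamma(\nu-1)(2s)^{1-\nu}$.

**Proposition 5.2.** *We have*

$$m_0=\frac{d/2-1}{4\pi}\int_{\mathbb H}\|P_{\tau,0}\|_2^2\,d\mu(\tau).$$

*For every $l$, there is $w\in\mathbb C^d$ with $|w|^2=l$ and*

$$m_l\le dD_l^4\int_{\mathbb H}\|P_{\tau,w}\|_2^2\,d\mu(\tau).$$

**Proof.** From the definition of $\varphi_{\tau,z}$,

$$\varphi_{\tau,z}(x)\varphi_{\tau,w}(y)=\varphi_{\tau,z_+}\Big(\frac{x+y}{\sqrt2}\Big)\varphi_{\tau,z_-}\Big(\frac{x-y}{\sqrt2}\Big).$$

So by (5), $P_{\tau,w}$ is the image under $\mathcal B_\tau$ of $x\mapsto\langle\Psi_x,\varphi_{\tau,w}\rangle$, and

$$\int|\langle\Psi_x,\varphi_{\tau,w}\rangle|^2dx=\|P_{\tau,w}\|_2^2.\tag{8}$$

Together with (7), this proves both claims for $l=0$.

For $l\ge1$, let $w$ be uniformly distributed on the sphere $|w|^2=l$. Let $F_l$ be the homogeneous part of degree $l$ of $\mathcal B_\tau\psi$. The functions $\mathcal B_\tau Y_\tau$ are orthonormal and homogeneous of degree $l$, and homogeneous parts of different degrees are orthogonal on spheres. Hence

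$$\sum_Y|\langle\psi,Y_\tau\rangle|^2\le\|F_l\|_2^2=\binom{d+l-1}l\frac{l!}{l^l}\,\mathbb E|F_l(w)|^2\le\binom{d+l-1}l\frac{l!\,e^l}{l^l}\,\mathbb E|\langle\psi,\varphi_{\tau,w}\rangle|^2.$$

The binomial coefficient is at most $(l+1)D_l$, and $l!e^l/l^l\le e(l+1)$. So the whole factor is at most $eD_l^3$. Insert this in (7) with $\psi=\Psi_x$, integrate in $x$ using (8), and note that $\nu-1\le dD_l$. The claimed inequality then holds on average over $w$, hence for some $w$. □

**Theorem 5.3.** *If $|\langle f,h\rangle|\ge s_n(f)+\varepsilon$, then $(f,h)$ is $\eta$-linked with $\eta=(\varepsilon/(nd))^{C\log d}$.*

**Proof.** Put $\delta=\varepsilon^2/n$. In Proposition 5.1, the indices with $D_l>4/\delta^2$ contribute at most $\delta/2$. There are at most $4/\delta^2$ other indices. So some $l$ satisfies

$$l<D_l\le4/\delta^2,\qquad m_l\ge\delta^3/8.$$

Take $w$ from Proposition 5.2, so that $\int\|P_{\tau,w}\|_2^2\,d\mu\ge(\delta/2)^{11}/d$. On the other hand, (6), the Cauchy–Schwarz inequality and Proposition 4.3 give $\int\|P_{\tau,w}\|_2^{3/2}d\mu\le C$. Consequently $\|P_{\tau,w}\|_2\ge c\,\delta^{22}/d^2$ for some $\tau$.

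By (6), Corollary 4.2 applies to $P_{\tau,w}$. In view of (5), it yields $z$ with

$$|\langle f,\varphi_{\tau,z_+}\rangle|\,|\langle h,\varphi_{\tau,z_-}\rangle|\ge(\varepsilon/(nd))^{C\log d}.$$

Both factors are at most one. Since $|z_+-z_-|=\sqrt{2l}\le3/\delta$, inequality (1) gives the required comparison of oscillations. □

When $d$ is much larger than $n$, a network is radial in most of the variables. This removes the dependence on $d$.

**Theorem 5.4.** *There is an absolute constant $C_0$ with the following property. Let $d\ge C_0(n/\varepsilon)^4$, and let $f$ and $h$ be radial in the last $d-n$ variables. If $|\langle f,h\rangle|\ge s_n(f)+\varepsilon$, then $(f,h)$ is $\eta$-linked with $\eta=(\varepsilon/(2n))^{C\log(2n)}$.*

**Proof.** Put $\delta=\varepsilon^2/n$, $D=d-n$ and $\tilde\mu=\frac{D/2-1}{4\pi}\mu$. For $C_0$ large, we have $D\ge32$, $d/2-1\le2(D/2-1)$ and $d^{-1/2}\le\delta/2$. Proposition 5.1 then gives $m_0\ge\delta/2$, and Proposition 5.2 gives

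$$\int\|P_{\tau,0}[f,h]\|_2^2\,d\tilde\mu(\tau)\ge\delta/4.\tag{9}$$

*Reduction to $n$ variables.* Let $\phi_\tau$ be the function $\varphi_{\tau,0}$ on $\mathbb R^D$. For $x'\in\mathbb R^n$, put $f_\tau(x')=\langle f(x',\cdot),\phi_\tau\rangle$, so that $\|f_\tau\|\le1$. By (7) in dimension $D$ with $l=0$, and by polarization,

$$\int\|f_\tau\|^2d\tilde\mu\le1,\qquad f=\int f_\tau\otimes\phi_\tau\,d\tilde\mu\quad\text{weakly}.$$

The same holds for $h$. By scaling, $\|e^{t\,z\cdot z/2}\|_p^p$ does not depend on $p$, so (2) gives $\|\mathcal B_\tau\phi_{\tau'}\|_4=\kappa(\tau,\tau')^{D/4}$. The map $P_{\tau,0}$ is bilinear and factors over tensor products. Minkowski's inequality and (6) therefore give

$$\|P_{\tau,0}[f,h]\|_2\le\iint J(\tau,\tau_1,\tau_2)\,d\tilde\mu(\tau_1)\,d\tilde\mu(\tau_2),$$

where

$$J=\|P_{\tau,0}[f_{\tau_1},h_{\tau_2}]\|_2\ \kappa(\tau,\tau_1)^{D/4}\,\kappa(\tau,\tau_2)^{D/4}.$$

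Let $\theta=\sup J$. Then $J\le\sqrt{\theta J}$, so by (6),

$$J\le\sqrt\theta\ \|f_{\tau_1}\|^{1/2}\kappa(\tau,\tau_1)^{D/8}\ \|h_{\tau_2}\|^{1/2}\kappa(\tau,\tau_2)^{D/8}.$$

By (3), the operator with kernel $\kappa^{D/8}$ has norm at most $15$ on $\mathcal L^4(\tilde\mu)$. The functions $\|f_\tau\|^{1/2}$ and $\|h_\tau\|^{1/2}$ lie in the unit ball of that space. So the integral in (9) is at most $15^4\theta$.

Fix $\tau,\tau_1,\tau_2$ with $J\ge c\delta$. Each of the three factors of $J$ is at most one, hence at least $c\delta$. Corollary 4.2, now in dimension $n$, gives $a,\xi\in\mathbb R^n$ with

$$|\langle f_{\tau_1},g_{\tau,a,\xi}\rangle|\ge\eta_0,\qquad|\langle h_{\tau_2},g_{\tau,a,\xi}\rangle|\ge\eta_0,\qquad\eta_0=(\varepsilon/(2n))^{C\log(2n)}.\tag{10}$$

*Matching the widths.* Let $t=(\tau_1-\tau)/(\tau+\bar\tau_1)$. From $(1-|t|^2)^{D/8}\ge c\delta$ we get $d|t|^2\le C\log(2/\delta)$. Thus $|t|\le1/(4n)$ if $C_0$ is large.

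Let $X$ be standard normal in $\mathbb R^n$ and put $\bar w=\sqrt t\,X$. Then

$$e^{t\,z\cdot z/2}=\mathbb Ee^{\bar w\cdot z},\qquad\mathbb Ee^{|w|^2}=(1-2|t|)^{-n/2}\le2.$$

By (2), $\varphi_{\tau,0}$ equals $\mathbb E[e^{|w|^2/2}\varphi_{\tau_1,w}]$ times a number of modulus at most one. Translate by $a$ and modulate by $\xi$. If $z_1$ corresponds to $(a,\xi)$ for the width $\tau_1$, then (10) gives

$$\eta_0\le\mathbb E\big[e^{|w|^2/2}|\langle f_{\tau_1},\varphi_{\tau_1,z_1+w}\rangle|\big].$$

Since $|w|\le e^{|w|^2/2}$, the event $|w|>4/\eta_0$ contributes at most $\eta_0/2$. So for some $|w|\le4/\eta_0$, the function

$$g=\varphi_{\tau_1,z_1+w}\otimes\phi_{\tau_1}$$

satisfies $|\langle f,g\rangle|\ge\eta_0/4$. It is a modulated Gaussian on $\mathbb R^d$.

Let $\omega_0$ be the oscillation of $g_{\tau,(a,0),(\xi,0)}$ on $\mathbb R^d$. As $|t|\le1/4$, we have $|\tau_1-\tau|\le\frac83|t|b\le\frac23b$. Replacing $\tau$ by $\tau_1$, with $a,\xi$ fixed, thus changes the oscillation by a factor of at most $C(1+\sqrt d\,|t|)\le C/\delta$ in either direction. By (1), $\omega(g)$ and $\omega_0$ agree within a factor $C/(\delta\eta_0)$.

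The same construction for $h$ and $\tau_2$ gives $g'$ with $|\langle h,g'\rangle|\ge\eta_0/4$ and $\omega(g')\le C(\delta\eta_0)^{-2}\omega(g)$. □

## 6. Upper bounds on variation in terms of the number of units

To deduce the converse estimate, we must exclude modulated Gaussians that oscillate too fast. We use the fact that a nontrivial combination of $k$ univariate Gaussians with distinct widths has at most $2(k-1)$ real zeros [15]. Sign changes persist under small perturbations of the widths. Hence every real combination of $k$ univariate Gaussians has at most $2(k-1)$ sign changes.

**Proposition 6.1.** *Let $f\in\operatorname{span}_nG$ with $\|f\|\le1$. For every modulated Gaussian $g$,*

$$|\langle f,g\rangle|\le C\sqrt n\ \omega(g)^{-1/8}.$$

**Proof.** We may assume that $a=0$, $b=1$ and $\omega=\omega(g)\ge4$. Write $g=\phi e^{i\Phi}$, where $\phi^2=\pi^{-d/2}e^{-|x|^2}$ and $\Phi=\xi\cdot x-\beta|x|^2/2$. For real $t$, let $S_t=\operatorname{sgn}(f-t\phi)$. On any line, $S_t$ agrees almost everywhere with a step function having at most $2n+1$ steps. We claim that

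$$\Big|\int S_t\,e^{-i\Phi}\phi^2dx\Big|\le Cn\omega^{-1/4}.\tag{11}$$

We disintegrate the probability measure $\phi^2dx$ along lines or rays. It then suffices to bound the conditional integral of $e^{-i\Phi}$ over an arbitrary interval by $C\omega^{-1/4}$.

(i) If $|\beta|\ge\sqrt\omega$, use lines in any fixed direction. The conditional density is $\pi^{-1/2}e^{-s^2}$, and the second derivative of the phase has modulus $|\beta|$. Van der Corput's lemma [23, Chapter VIII] gives the bound $C|\beta|^{-1/2}$.

(ii) If $|\beta|<\sqrt\omega$ and $|\xi|\ge\omega/4$, use lines parallel to $\xi$. The amplitude $e^{-s^2+i\beta s^2/2}$ has total variation at most $C(1+|\beta|)$. Integration by parts gives the bound $C(1+|\beta|)/|\xi|\le C\omega^{-1/2}$.

(iii) Otherwise, $|\beta|<\sqrt\omega$, $|\xi|<\omega/4$ and $\sqrt d\,|\beta|\ge\omega/2$. Use the rays $x=s\theta$ with $|\theta|=1$. The density $p(s)$ of $|x|$ is unimodal, and bounded by $C$ by Stirling's formula. With $s_0=\sqrt{d/2}$, we have $\mathbb E|s-s_0|\le\mathbb E|s^2-s_0^2|/s_0\le1$. So $p(s)e^{i\beta(s-s_0)^2/2}$ has total variation at most $C(1+|\beta|)$. The remaining phase is linear, with slope of modulus $|\xi\cdot\theta-\beta s_0|\ge\omega/10$. Integration by parts again gives $C\omega^{-1/2}$.

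This proves (11). For $T>0$, the truncation of $f/\phi$ to $[-T,T]$ equals $\frac12\int_{-T}^TS_t\,dt$. It differs from $f/\phi$ by at most $1/T$ in $\mathcal L^1(\phi^2dx)$. Hence $|\langle f,g\rangle|\le1/T+CnT\omega^{-1/4}$, and we optimize over $T$. □

**Lemma 6.2.** *Let $\|f\|\le1$ and $r_B(f)>0$. There is a real unit vector $h$, invariant under every orthogonal map of $\mathbb R^d$ that fixes $f$, such that:*

(i) *$\langle f,h\rangle\ge r_B(f)$;*

(ii) *if $(f,h)$ is $\eta$-linked, then some modulated Gaussian $g$ satisfies $|\langle f,g\rangle|\ge\eta$ and $B\le\omega(g)/\eta^2$.*

**Proof.** Let $u$ be the point nearest to $f$ in the closed convex set $\{\|u\|_M\le B\}$, and put $h=(f-u)/\|f-u\|$. Invariance follows from the uniqueness of $u$. As $u$ maximizes $\langle\cdot,h\rangle$ on that set,

$$1\ge\langle f,h\rangle=r_B(f)+B\sup_g\frac{|\langle h,g\rangle|}{\omega(g)}.$$

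This gives (i). For $g,g'$ as in the definition of a linked pair, it gives $B\le\omega(g')/\eta\le\omega(g)/\eta^2$. □

We can now prove the main result.

**Theorem 6.3.** *Let $d\ge3$, $n\ge1$, $0<\varepsilon\le1$, and $f\in\mathcal L^2(\mathbb R^d)$ with $\|f\|\le1$. Then*

$$r_B(f)\le e_n(f)+\varepsilon\qquad\text{for}\quad B=(2n/\varepsilon)^{C\log\min\{d,\,2n/\varepsilon\}}.$$

**Proof.** First let $f\in\operatorname{span}_nG$, so that $s_n(f)=0$ by (4). Suppose that $r_B(f)>\varepsilon$, and take $h$ from Lemma 6.2.

If $d<C_0(n/\varepsilon)^4$, apply Theorem 5.3. Otherwise, rotate so that all centers lie in $\mathbb R^n\times\{0\}$. Then $f$, and hence $h$, is radial in the last $d-n$ variables, and Theorem 5.4 applies. In both cases $(f,h)$ is $\eta$-linked with

$$1/\eta=(2n/\varepsilon)^{C_1\log\min\{d,\,2n/\varepsilon\}},$$

where $C_1$ is an absolute constant.

By Proposition 6.1, the function $g$ of Lemma 6.2(ii) has $\omega(g)\le Cn^4\eta^{-8}$. Thus $B\le Cn^4\eta^{-10}$. This is impossible when the constant in the theorem is large enough.

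For general $f$, choose $u\in\operatorname{span}_nG$ with $\|f-u\|\le e_n(f)+\varepsilon/2$. Replacing $u$ by the projection of $f$ onto its span, we may assume $\|u\|\le1$. Now apply the first case to $u$ with accuracy $\varepsilon/2$. □

For localized smooth functions, the same argument gives a converse to (4).

**Theorem 6.4.** *Let $d\ge3$, $n\ge1$, $0<\varepsilon\le1$ and $L\ge1$. Suppose that $\|f\|\le1$, $\|\,|x|f\|\le L$ and $\|\nabla f\|\le L$. Then, with $B=L^2(nd/\varepsilon)^{C\log d}$,*

$$r_B(f)\le s_n(f)+\varepsilon.$$

*Consequently, $e_N(f)\le s_n(f)+2\varepsilon$ for all $N\ge C(B/\varepsilon)^4$.*

**Proof.** Suppose that $r_B(f)>s_n(f)+\varepsilon$. Lemma 6.2 and Theorem 5.3 give $g$ with $|\langle f,g\rangle|\ge\eta$ and $B\le\omega(g)/\eta^2$, where $\eta$ is as in Theorem 5.3.

Let $\hat f$ be the unitary Fourier transform of $f$. Outside the ball of radius $R=2L/\eta$, both $f$ and $\hat f$ have norm at most $\eta/2$. So $|g|^2$ and $|\hat g|^2$ each give this ball mass at least $\eta^2/4$. They are normal densities with covariances $I/(2b)$ and $|\tau|^2I/(2b)$, and the mean of the second has length $|\xi|$.

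If a normal law with covariance $\sigma^2I$ gives the ball this much mass, a one-dimensional marginal shows that $\sigma\le CR/\eta^2$. By Chebyshev's inequality, its mean has length at most $R+2\sigma/\eta$. Therefore $b^{-1/2}$, $|\tau|b^{-1/2}$ and $|\xi|$ are all at most $CL\eta^{-4}$. Hence $B\le C\sqrt d\,L^2\eta^{-10}$, which is impossible when the constant in the theorem is large enough.

The last assertion follows from Theorem 3.2. □

Thus, for such functions, sums of products of arbitrary functions of two random halves of the variables are at most quasi-polynomially more economical than Gaussian networks.

## 7. Conditions for tractability of approximation by RBFs

For each $d\ge3$, let $\mathcal A_d$ be a subset of the unit ball of $\mathcal L^2(\mathbb R^d)$. Let $n(\varepsilon,d)$ be the least positive integer $n$ with $e_n(f)\le\varepsilon$ for all $f\in\mathcal A_d$. Let $v(\varepsilon,d)$ be the least positive integer $B$ with $r_B(f)\le\varepsilon$ for all $f\in\mathcal A_d$. Either may be infinite.

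**Corollary 7.1.** *For $0<\varepsilon\le1$, with $n=n(\varepsilon,d)$ and $v=v(\varepsilon,d)$,*

$$n(2\varepsilon,d)\le C(v/\varepsilon)^4,\qquad v(2\varepsilon,d)\le(2n/\varepsilon)^{C\log\min\{d,\,2n/\varepsilon\}}.$$

*In particular, each of the following properties holds for $n(\varepsilon,d)$ if and only if it holds for $v(\varepsilon,d)$:*

(i) *for each $\varepsilon$, it is bounded independently of $d$;*

(ii) *it is at most $\exp(K\log^K(d/\varepsilon))$ for some $K$;*

(iii) *its logarithm is $o(\varepsilon^{-s}+d^{\,t})$ as $\varepsilon^{-1}+d\to\infty$, for all $s,t>0$ (uniform weak tractability [22]).*

**Proof.** The inequalities restate Theorems 3.2 and 6.3. For (i), bound the minimum by $2n/\varepsilon$. For (ii) and (iii), bound it by $d$. □

The corollary would be false with the $G^o$-variation of [14] in place of $M$-variation.

**Proposition 7.2.** *Let $f$ be the normalization of $\cos(\sqrt d\,x_1)e^{-|x|^2/2}$. Then $e_n(f)\le C\sqrt d\,n^{-1/4}$, but every $u$ with $\|f-u\|\le1/2$ has $\|u\|_{G^o}\ge e^{d/10}/3$.*

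**Proof.** We have $\|f\|_M\le\sqrt2(1+\sqrt d)$, so Theorem 3.2 gives the first claim. For $b>0$, Gaussian integration gives

$$|\langle f,g_{b,a,0}\rangle|\le\sqrt2\Big(\frac{2\sqrt b}{1+b}\Big)^{d/2}e^{-d/(2+2b)}\le\sqrt2\,e^{-d/10}.$$

Here we use the exponential factor for $b\le4$ and the power for $b\ge4$. Since $\langle f,u\rangle\ge1/2$, the second claim follows. □

The last example concerns the size of the loss.

**Proposition 7.3.** *Let $k\ge2$ and $d=k^2$, and regard $x\in\mathbb R^d$ as a matrix. Let $f$ be the normalization of $\det(x)e^{-|x|^2/2}$. Then $s_n(f)=0$ for $n=\binom{2k}k$, while $|\langle f,g\rangle|\le(k!)^{-1/2}$ for every modulated Gaussian $g$. Consequently, the exponent $C\log d$ cannot be replaced by $o(\log d)$ in Theorem 5.3, or in the first assertion of Theorem 6.4.*

**Proof.** The expansion of $\det(u+v)$ into products of complementary minors has $\binom{2k}k$ terms. So $s_n(f,E)=0$ for every $E$.

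The determinant is harmonic, so $\mathcal B_1f=\det(z)/\sqrt{k!}$. The function $\mathcal B_1g$ is a normalized multiple of $F=e^{t\,z\cdot z/2+w\cdot z}$, for some $|t|<1$ and $w\in\mathbb C^d$. In the Fock inner product, harmonic polynomials are orthogonal to multiples of $z\cdot z$. Hence

$$|\langle f,g\rangle|=\frac{|\det w|}{\sqrt{k!}\,\|F\|_2}.$$

Evaluation at $z=\bar w/2$ gives $\|F\|_2\ge\|F\|_\infty\ge e^{|w|^2/4}$. By Hadamard's inequality, $|\det w|\le(|w|^2/k)^{k/2}\le e^{|w|^2/4}$. This proves the bound on correlations.

It follows that $r_B(f)\ge1-B/\sqrt{k!}$. Take $h=f$, $\varepsilon=1/2$ and $L^2=k+d/2$. Then $\log(nd/\varepsilon)=O(k)$, whereas $\log\sqrt{k!}$ has order $k\log d$. □

Whether the exponent in Theorem 6.3 can be lowered for networks themselves is not decided here, and Corollary 7.1 does not characterize polynomial tractability. An improvement would have algebraic consequences. Suppose that the determinant is a linear combination of $R$ $k$th powers of real linear forms. Inverting $\mathcal B_1$ and using finite differences shows that the function in Proposition 7.3 is a limit of networks with $(k+1)R$ units. An exponent $o(\log d)$ in Theorem 6.3 would therefore force $(\log R)/k\to\infty$. The lower bounds on the Waring rank of the determinant known to us are only exponential in $k$; see, e.g., [18].

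## References

[1] A.R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, IEEE Transactions on Information Theory 39 (1993) 930–945.

[2] P. Bégout, A. Vargas, Mass concentration phenomena for the $L^2$-critical nonlinear Schrödinger equation, Transactions of the American Mathematical Society 359 (2007) 5257–5282.

[3] M. Boué, P. Dupuis, A variational representation for certain functionals of Brownian motion, Annals of Probability 26 (1998) 1641–1659.

[4] E.A. Carlen, Some integral identities and inequalities for entire functions and their application to the coherent state transform, Journal of Functional Analysis 97 (1991) 231–249.

[5] M. Christ, On nearly radial product functions, arXiv:1506.00155, 2015.

[6] D. Cordero-Erausquin, B. Maurey, Some extensions of the Prékopa–Leindler inequality using Borell's stochastic approach, Studia Mathematica 238 (2017) 201–233.

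[7] R.A. DeVore, G.G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

[8] W. E, C. Ma, L. Wu, The Barron space and the flow-induced function spaces for neural network models, Constructive Approximation 55 (2022) 369–406.

[9] G.B. Folland, Harmonic Analysis in Phase Space, Princeton University Press, 1989.

[10] T. Hangelbroek, A. Ron, Nonlinear approximation using Gaussian kernels, Journal of Functional Analysis 259 (2010) 203–219.

[11] A.W. Harrow, A. Montanaro, Testing product states, quantum Merlin–Arthur games and tensor optimization, Journal of the ACM 60 (2013), Article 3.

[12] D. Hundertmark, V. Zharnitsky, On sharp Strichartz inequalities in low dimensions, International Mathematics Research Notices (2006), Article 34080.

[13] L.K. Jones, A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, Annals of Statistics 20 (1992) 608–613.

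[14] P.C. Kainen, V. Kůrková, M. Sanguineti, Complexity of Gaussian-radial-basis networks approximating smooth functions, Journal of Complexity 25 (2009) 63–74.

[15] A.T. Kalai, A. Moitra, G. Valiant, Efficiently learning mixtures of two Gaussians, in: Proc. 42nd ACM Symposium on Theory of Computing, 2010, pp. 553–562.

[16] V. Kůrková, Dimension-independent rates of approximation by neural networks, in: Computer-Intensive Methods in Control and Signal Processing, Birkhäuser, Boston, 1997, pp. 261–270.

[17] G. Kyriazis, P. Petrushev, New bases for Triebel–Lizorkin and Besov spaces, Transactions of the American Mathematical Society 354 (2002) 749–776.

[18] J.M. Landsberg, Z. Teitler, On the ranks and border ranks of symmetric tensors, Foundations of Computational Mathematics 10 (2010) 339–366.

[19] H.N. Mhaskar, When is approximation by Gaussian networks necessarily a linear process? Neural Networks 17 (2004) 989–1001.

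[20] M. Nielsen, Failure of isotropic Bernstein inequalities for Gaussian and rational kernels, arXiv:2612.06542, 2026.

[21] G. Pisier, Remarques sur un résultat non publié de B. Maurey, in: Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Palaiseau.

[22] P. Siedlecki, Uniform weak tractability, Journal of Complexity 29 (2013) 438–453.

[23] E.M. Stein, Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals, Princeton University Press, 1993.

[24] L. Venturi, S. Jelassi, T. Ozuch, J. Bruna, Depth separation beyond radial functions, arXiv:2102.01621, 2021.
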